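# On the Price of Sequential Attacks in Security Games with Additive Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum security game with additive utility, only the marginals of the defender's strategy matter, provided that the $k$ attacks are simultaneous. We ask how much the defender loses when its deployment stays fixed and the attacker sees the outcome of each attack before choosing the next. For identical resources that may be left idle, we show that the value grows by a factor of at most $e/(e-1)$, and that this constant is optimal. A strategy with this guarantee can be sampled from the optimal marginals in linear expected time. If all resources must be deployed, the factor is at most $e/(e-1)+3/k$. If the strategy must remain optimal against simultaneous attacks, the worst-case factor is exactly $2-1/k$. For heterogeneous resources, modeled by a real-representable matroid, the worst-case factor is $\Theta(\log k)$ for unrestricted strategies and exactly $(k+1)/2$ for the best saddle-point strategy.

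**Keywords:** Security Game, Zero-Sum Game, Sequential Attacks, Adaptivity Gap.

## 1 Introduction

Security games describe a defender who spreads scarce resources over targets at random, so that an attacker cannot tell which targets are exposed. When both players have several resources, the game matrix is exponentially large. Additive utilities remove this difficulty, because the payoff then depends only on the probabilities with which individual targets are attacked and protected.

In [1], Korzhyk, Conitzer and Parr use this fact to compute a Nash equilibrium in polynomial time. In [2], Emadi and Bhattacharya characterize the optimal marginals of the zero-sum game and compute them in linear time from the sorted costs. Any mixed strategy with those marginals is a saddle-point strategy. These strategies stop being interchangeable when the attacks come one after another. The budget correlates the targets, so each outcome tells the attacker something about the rest of the deployment.

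Several works study such effects. In [3], Nguyen et al. introduce a Stackelberg model of sequential attacks with real-time observations and develop solution methods. In [4], De Nittis and Gatti show that sequential attacks can be strictly stronger than simultaneous ones in patrolling games. In [5], Xu et al. let the status of one target leak before a single attack. They prove that the resulting defender oracle is NP-hard, and obtain roughly a $1-1/e$ approximation of the defender's shifted utility when all targets are equally likely to leak. In [6], Xu et al. propose maximum-entropy strategies against leakage and evaluate their robustness experimentally. To our knowledge, the worst-case ratio between the sequential and simultaneous values of the additive game has not been studied.

In this paper, we bound that ratio for the game of [2] and for its extension to heterogeneous resources. The deployment is fixed throughout the $k\ge2$ attacks. The table gives the supremum of the ratio over all instances with $k$ attacks.

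| Resources | Best strategy | Best saddle-point strategy |
|---|---|---|
| Identical | between $\frac e{e-1}-\frac2k$ and $\frac e{e-1}$ | exactly $2-\frac1k$ |
| Real-representable matroid | between $(1-o(1))\ln k$ and $(2+o(1))\ln k$ | exactly $\frac{k+1}2$ |

The upper bounds for the best strategy may leave resources idle. For identical resources, forbidding this adds at most $3/k$ to the bound. The way in which the marginals are implemented matters: a poorly chosen saddle-point strategy can lose a factor $(2^k-1)/k$.

Our strategies are built from classical distributions: a conditioned product measure, Sampford's design [7], and determinantal sampling [8]. Related product-form measures and independently thinned random bases are used for online contention resolution in [9]. Our contribution is the analysis against an adaptive attacker, together with the lower bounds.

Section 2 formulates the problem. Sections 3 and 4 treat unrestricted and saddle-point strategies for identical resources. Section 5 treats heterogeneous resources, and Section 6 concludes.

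## 2 Problem Formulation: Sequential Security Game

Let $\mathcal I=\{1,\dots,m\}$ be the set of targets, with costs $\phi_i\ge0$. The attacker attacks $k$ distinct targets, where $2\le k\le m$, and receives from the defender the total cost of those that are unprotected. We describe a deployment by its set $U$ of **unprotected** targets.

- With **identical resources**, the defender protects at most $k_d$ targets. Thus $|U|\ge n:=m-k_d$.
- With **heterogeneous resources**, the protected set must be independent in a matroid representable over $\mathbb R$. Equivalently, $U$ contains a base of the dual matroid $\mathcal M$, which is also representable over $\mathbb R$ [10]. We write $n$ for the rank of $\mathcal M$.

The second model contains the first. It also covers resources that can each protect one target from their own list, since transversal matroids are real-representable [10].

Let $\mathcal B$ be the convex hull of the indicator vectors of the bases of $\mathcal M$. For identical resources, $\mathcal B=\{\beta\in[0,1]^m:\sum_i\beta_i=n\}$. Idle resources do not help against simultaneous attacks, so the simultaneous game has value
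$$v^*=\min_{\beta\in\mathcal B}\ \max_{|T|=k}\ \sum_{i\in T}\beta_i\phi_i .$$
We assume $v^*>0$. A *saddle-point strategy* always means an optimal defender strategy in this game.

In the **sequential game**, the defender draws $U$ once from a mixed strategy $q$. After each attack, the attacker learns whether it was a *hit* (the target is in $U$) or a *miss*. A pure attacker strategy is a complete binary decision tree of depth $k$. Let $T(U)$ be the set of targets that it attacks. The runs on $U-i$ and $U+i$ agree until $i$ is attacked, so
$$i\in T(U-i)\iff i\in T(U+i).\tag{1}$$
The loss of $q$ is
$$L(q)=\max_{\text{trees}}\ \mathbb E_{U\sim q}\sum_{i\in T(U)\cap U}\phi_i .$$
We consider three minima of $L(q)$:

- $v_{\rm seq}$, over all strategies;
- $v_{\rm full}$, over strategies that always have $|U|=n$;
- $v_{\rm sad}$, over saddle-point strategies.

By the minimax theorem, $v_{\rm seq}$ is the value of the sequential game. Clearly $v^*\le v_{\rm seq}\le\min(v_{\rm full},v_{\rm sad})$.

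The following lemma is a weak form of the structure of optimal marginals found in [2].

**Lemma 1.** *There are an optimal $\beta\in\mathcal B$ and $t\in[0,v^*/k]$ such that, with $c_i=\beta_i\phi_i$,*
$$v^*=kt+\sum_i(c_i-t)^+.\tag{2}$$
*For identical resources, they can be chosen so that at most one target has both $\beta_i<1$ and $c_i>t$.*

*Proof.* For every $t$, the right side of (2) is at least the sum of the $k$ largest $c_i$. Equality holds when $t$ is the $k$th largest, which proves the first claim.

Suppose that resources are identical and that two targets $i,j$ with $\phi_i\le\phi_j$ both have the stated property. Move mass from $\beta_j$ to $\beta_i$ until $\beta_i=1$ or $c_j=t$. The right side of (2) does not increase, so it remains $v^*$ and $\beta$ remains optimal. The number of such targets decreases, and we repeat. ∎

All upper bounds below use this $\beta$ and $t$. Define the *score* of a run by
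$$\sigma(U)=\sum_{i\in T(U)\cap U}1/\beta_i .$$
For $\beta_i>0$ we have $\phi_i\le\big(t+(c_i-t)^+\big)/\beta_i$. Therefore, if $\Pr_q(i\in U)\le\rho\beta_i$ for all $i$, then
$$L(q)\le t\max_{\text{trees}}\mathbb E_q\,\sigma(U)+\rho\,(v^*-kt).\tag{3}$$

The next lemma supplies the instances for most of our lower bounds.

**Lemma 2.** *Let $\beta\in\mathcal B$ have positive entries, and set $\phi_i=1/\beta_i$. If $n\ge k$, then $v^*=k$. If $n>k$, every saddle-point strategy has marginals $\beta$, and hence $|U|=n$ almost surely.*

*Proof.* The marginals $\beta$ give $v^*\le k$. The vector $\alpha=k\beta/n$ lies in the attacker's polytope $\{\alpha\in[0,1]^m:\sum_i\alpha_i=k\}$. It earns $k|U|/n\ge k$ against every $U$, so $v^*=k$.

If $n>k$, then $\alpha$ is in the relative interior of that polytope. It is a best response to the marginals $\beta'$ of any saddle-point strategy, so all $\beta_i'\phi_i$ are equal. Their common value is $v^*/k=1$. ∎

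**Example 1.** Take as targets the $2^k-1$ nodes of a complete binary tree with levels $0,\dots,k-1$, and one extra target per level. Toss $k$ fair coins, one per level, and follow them down from the root. On each level, leave the visited node unprotected if the coin shows heads, and the extra target otherwise. Protect everything else, so that $n=k$.

Let $\beta$ be the resulting marginals and set $\phi_i=1/\beta_i$. By Lemma 2, this is a saddle-point strategy and $v^*=k$. A sequential attacker learns each coin in turn and follows the path. It earns $\sum_{d=0}^{k-1}\frac12\,2^{d+1}=2^k-1$.

## 3 Bounds on the Sequential Value

In this section and the next, resources are identical. Let $\kappa=e/(e-1)$.

**Lemma 3.** *If $S$ is a sum of $m$ independent Bernoulli variables with integer mean $n$, then $\Pr(S\ge n-1)\le\kappa\Pr(S\ge n)$.*

*Proof.* We must show that $(e-1)\Pr(S=n-1)-\Pr(S\ge n)\le0$. Hoeffding [11, Corollary 2.1] proved that, for fixed $m$ and fixed mean, the expectation of any function of $S$ has a maximizer at which all success probabilities other than $0$ and $1$ are equal. It suffices to treat that case.

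If $S$ is constant, the claim is trivial. Otherwise $S-(n-r)$ is binomial with parameters $r+d$ and $r/(r+d)$, for some integers $r,d\ge1$. Its probabilities satisfy
$$\frac{p_{r+j}}{p_{r+j-1}}=\frac{d-j+1}{d}\cdot\frac r{r+j},\qquad j=0,\dots,d .$$
Each ratio is nondecreasing in $r$. Hence $\sum_{j=0}^dp_{r+j}/p_{r-1}$ is smallest at $r=1$, where it equals $(1+1/d)^{d+1}-1\ge e-1$. ∎

**Algorithm 1: Deployment against sequential attacks**

1. **Input:** optimal marginals $\beta$ of the simultaneous game.
2. Put each target $i$ in a set $X$ independently with probability $\beta_i$.
3. If $|X|<n$, discard $X$ and repeat Step 2.
4. **Output:** $U=X$.

When a sum of independent Bernoulli variables has an integer mean, that mean is also a median [12]. Step 2 is therefore executed at most twice in expectation, and the expected running time is $\mathcal O(m)$.

**Theorem 1.** *For identical resources, the strategy of Algorithm 1 has loss at most $\kappa v^*$. For every $k\ge2$, there is an instance with $v_{\rm seq}\ge(\kappa-2/k)v^*$. Hence the supremum of $v_{\rm seq}/v^*$ over all instances and all $k$ is $e/(e-1)$.*

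*Proof.* Fix a tree and let $X$ be the unconditioned set of Step 2. By (1), the event $\{i\in T(X),\ |X-i|\ge n-1\}$ is independent of $\{i\in X\}$. Thus
$$\begin{aligned}
\sum_i\phi_i\Pr\big(i\in X,\ i\in T(X),\ |X|\ge n\big)
&=\sum_ic_i\Pr\big(i\in T(X),\ |X-i|\ge n-1\big)\\
&\le\mathbb E\Big[\mathbf 1\{|X|\ge n-1\}\sum_{i\in T(X)}c_i\Big]\\
&\le v^*\Pr(|X|\ge n-1).
\end{aligned}$$
Dividing by $\Pr(|X|\ge n)$ and applying Lemma 3 gives the upper bound.

For the lower bound, take $k$ *large* targets with costs
$$\phi_p=\frac k{e-1}+p-1,\qquad p=1,\dots,k,$$
and $k^2$ *small* targets of cost $1$. Let $k_d=k-1$, so that $n=k^2+1$. All costs are at least $1$, and
$$\sum_{p=1}^k\frac1{\phi_p}\ge\int_{k/(e-1)}^{\kappa k}\frac{dx}x=1 .$$
The vector $(1/\phi_i)$ can therefore be scaled down into $\mathcal B$, which gives $v^*\le k$.

The attacker attacks the large targets in increasing order until the first hit. A hit occurs at some step $p\le k$, because $k_d<k$. The attacker then attacks $k-p$ distinct small targets chosen uniformly at random. Each is protected with probability at most $1/k$. Against every deployment, the expected payoff is at least
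$$\frac k{e-1}+p-1+(k-p)\Big(1-\frac1k\Big)\ge\kappa k-2 .\qquad∎$$

**Remark 1.** The upper bound uses only that $\sum_{i\in T(X)}c_i\le v^*$. It therefore holds for any fixed family of permitted attack sets, with $v^*$ defined for that family.

In [2], the defender protects exactly $k_d$ targets, whereas Algorithm 1 may protect fewer. The limiting constant is the same under both conventions.

**Theorem 2.** *For identical resources, $v_{\rm full}\le(\kappa+3/k)v^*$. Hence the worst-case value of $v_{\rm full}/v^*$ tends to $e/(e-1)$ as $k\to\infty$.*

*Proof.* The upper bound is proved in the Appendix. The limit follows from Theorem 1, since $v_{\rm full}\ge v_{\rm seq}$. ∎

## 4 Saddle-Point Strategies under Sequential Attack

A defender may be unwilling to give up any utility against simultaneous attacks. We now determine the best guarantee available to such a defender.

Let $F=\{i:0<\beta_i<1\}$. If $F$ is empty, then $\beta$ is a pure strategy with loss $v^*$. Otherwise $r=\sum_{i\in F}\beta_i$ is a positive integer. Targets with $\beta_i=0$ are always protected and those with $\beta_i=1$ are never protected, so we identify a deployment with its unprotected part $V\subseteq F$. Put
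$$w_i=\frac{\beta_i}{1-\beta_i},\qquad w(V)=\prod_{i\in V}w_i,\qquad D(V)=\sum_{i\in V}(1-\beta_i).$$
*Sampford's design* is the distribution $\mu(V)=w(V)D(V)/Z$ on the $r$-subsets of $F$, where $Z$ is the normalizing constant. It includes each $i$ with probability exactly $\beta_i$ [7]. It is therefore a saddle-point strategy, and it deploys all resources.

**Lemma 4.** *Under Sampford's design, every tree has expected score at most $2k-1$.*

*Proof.* For an $(r-1)$-subset $W\subseteq F$, we have $\sum_{i\in F\setminus W}\beta_i=1+D(W)$. Define
$$\nu(W)=\frac{w(W)(1+D(W))}Z,\qquad y_i(W)=\frac{\beta_i}{1+D(W)}\quad(i\in F\setminus W).$$
Then $y(W)$ is a probability vector, and
$$\nu(W)y_i(W)=\frac{w(W+i)(1-\beta_i)}Z,\qquad \frac{\mu(W+i)}{w_i}=\nu(W)\big(1-y_i(W)\big).\tag{4}$$
Summing the first identity over the pairs with $W+i=V$ gives $\mu(V)$. Thus $\nu$ is a probability distribution, and drawing $W\sim\nu$ and then $J\sim y(W)$ yields $W+J\sim\mu$.

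Since $1/\beta_i=1+1/w_i$ on $F$, the score is the number of hits plus $\sum_{i\in T(V)\cap V}1/w_i$. By (1) and the second identity in (4),
$$\mathbb E\,\sigma=\mathbb E_{W\sim\nu}\Big[\mathbb E_J(\text{number of hits on }W+J)+\sum_{i\in T(W)\cap(F\setminus W)}\big(1-y_i(W)\big)\Big].$$
Fix $W$. If the sum is empty, the bracket is at most $k$. Otherwise let $j$ be the first target of $F\setminus W$ attacked in the run on $W$. The sum is at most $k-y_j(W)$.

The run on $W+J$ also reaches $j$, and it misses there unless $J=j$. Its expected number of hits is therefore at most $k-1+y_j(W)$. The two bounds add up to $2k-1$. ∎

**Theorem 3.** *For identical resources and every $k\ge2$, the supremum of $v_{\rm sad}/v^*$ is $2-1/k$. Sampford's design achieves this guarantee.*

*Proof.* By (3) and Lemma 4,
$$L(\mu)\le v^*+(k-1)t\le(2-1/k)v^*.$$

For the lower bound, take $k$ targets with $\beta_i=1$, one *head* with $\beta_i=1-\varepsilon$, and $k-1$ *tails* with $\beta_i=\varepsilon/(k-1)$. Set $\phi_i=1/\beta_i$ and $n=k+1$. By Lemma 2, $v^*=k$ and every saddle-point strategy has marginals $\beta$. In particular, exactly one of the head and the tails is unprotected.

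The attacker starts with the head. After a hit it attacks $k-1$ targets of cost $1$, and after a miss it attacks all the tails. Its expected payoff is $1+(1-\varepsilon)(k-1)+(k-1)$, which tends to $2k-1$ as $\varepsilon\to0$. ∎

## 5 Heterogeneous Resources

Let $\mathcal M$ be any real-representable matroid of rank $n$. We use a standard consequence of the Cauchy–Binet formula (see [8]). Let $u_1,\dots,u_m\in\mathbb R^n$ and $x\ge0$. The weights $\det(u_B)^2\prod_{i\in B}x_i$ of the $n$-sets $B$ sum to $\det M$, where $M=\sum_ix_iu_iu_i^T$. If $\det M>0$ and $B$ is drawn in proportion to these weights, then
$$\Pr(i\in B)=x_i\,u_i^TM^{-1}u_i.\tag{5}$$

The next lemma is the known rescaling to isotropic position [13], in the form that we need.

**Lemma 5.** *For every $\beta\in\mathcal B$, there are $u_1,\dots,u_m\in\mathbb R^n$ with $\sum_iu_iu_i^T=I$ and $\|u_i\|^2=\beta_i$, such that $\det(u_B)\ne0$ only if $B$ is a base of $\mathcal M$.*

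*Proof.* Let vectors $a_i\in\mathbb R^n$ represent $\mathcal M$. For $\beta$ in the relative interior of $\mathcal B$, the convex function
$$\theta\mapsto\ln\sum_B\det(a_B)^2e^{\sum_{i\in B}\theta_i}-\theta^T\beta$$
attains its minimum. At a minimizer, the weights $x_i=e^{\theta_i}$ give marginals $\beta$. By (5), the vectors $u_i=\sqrt{x_i}\,\big(\sum_jx_ja_ja_j^T\big)^{-1/2}a_i$ have the required properties. For a boundary point, take a convergent subsequence of such families. Determinants that vanish along the sequence also vanish in the limit. ∎

For $C\ge0$, define the strategy $q_C$ as follows. Draw a base $B$ with probability $\det(u_B)^2$. Independently, put each $i$ in a set $X$ with probability $b_i=\min(1,C\beta_i)$. Leave $U=B\cup X$ unprotected. Then $\Pr(i\in U)\le(C+1)\beta_i$, and $q_0$ is a saddle-point strategy.

Fix $C>0$ and a tree. Let $i_\tau$ be the target attacked at step $\tau$, and let $\xi_\tau$ indicate a hit. Targets with $\beta_i=0$ have $u_i=0$ and are always protected, so their terms below are read as zero.

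Given a history of positive probability, set $x_i=1/b_i$ for hits, $x_i=0$ for misses, and $x_i=1$ for targets not yet attacked. As a function of $B$, the likelihood of the history is proportional to $\prod_{i\in B}x_i$. The posterior of $B$ after $\tau$ steps therefore has the form in (5), with the positive definite matrix
$$M_\tau=I+\sum_{j\le\tau}\big(\xi_j/b_{i_j}-1\big)u_{i_j}u_{i_j}^T .$$

We next remove the dependence on $n$. Applying Gram–Schmidt along the run gives vectors $z_1,\dots,z_k\in\mathbb R^k$ with the same inner products as $u_{i_1},\dots,u_{i_k}$. The vector $z_\tau$ is supported on the first $\tau$ coordinates and is determined by the first $\tau-1$ outcomes. Put
$$G_\tau=I_k+\sum_{j\le\tau}\big(\xi_j/b_{i_j}-1\big)z_jz_j^T,\qquad \pi_\tau=z_\tau^TG_{\tau-1}^{-1}z_\tau .$$
The isometry $u_{i_j}\mapsto z_j$ identifies $M_\tau$ with $G_\tau$ on the spans of these vectors, and both matrices act as the identity on the orthogonal complements. Hence $G_\tau$ is positive definite, and $\pi_\tau$ is the conditional probability that $i_\tau\in B$.

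The conditional probability of a hit is $p_\tau=b_{i_\tau}+(1-b_{i_\tau})\pi_\tau$. Since $\|z_\tau\|^2=\beta_{i_\tau}$, we obtain
$$\mathbb E\,\sigma\le kC+\sum_{\tau=1}^k\mathbb E\,\frac{z_\tau^TG_{\tau-1}^{-1}z_\tau}{\|z_\tau\|^2}.\tag{6}$$

The following lemma is an adaptive counterpart of the formulas for expected inverses under volume sampling [14].

**Lemma 6.** *We have $\mathbb E[G_\tau^{-1}\mid\xi_1,\dots,\xi_{\tau-1}]\preceq G_{\tau-1}^{-1}$.*

*Proof.* Let $g=G_{\tau-1}^{-1}z_\tau$ and drop the indices on $b,p,\pi$. We apply the Sherman–Morrison formula. A hit has probability $p$ and changes the inverse by $-(1-b)gg^T/p$. A miss has probability $(1-b)(1-\pi)$ and, if this is positive, changes the inverse by $gg^T/(1-\pi)$. The expected change is zero when a miss is possible, and negative semidefinite otherwise. ∎

**Lemma 7.** *Let $\delta\in(0,1)$ satisfy $\gamma:=(1-\delta)^2-\delta\ln(1/\delta)>0$, and let $C=\frac2\gamma\ln k+\frac2\delta$. Then $\mathbb E\|G_\tau^{-1}\|\le3/\delta$ for all $\tau\le k$.*

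*Proof.* Only steps with $0<b_{i_j}<1$ change $G$. Summing over these steps up to time $\tau$, define
$$Q_\tau=\sum z_jz_j^T,\qquad K_\tau=\sum\frac{\xi_j}{b_{i_j}}z_jz_j^T,\qquad Y_\tau=C\big[(1-\delta)Q_\tau-\ln(1/\delta)K_\tau\big].$$
Then $G_\tau=(I-Q_\tau)+K_\tau$. Moreover $Q_\tau\preceq I$, because $\sum_iu_iu_i^T=I$.

We follow the trace-exponential method of Ahlswede and Winter [15]. At such a step, $b=C\|z\|^2$. The increment of $Y$ is thus $\Delta=\big((1-\delta)b+\xi\ln\delta\big)P$, where $P$ is the orthogonal projection onto $z$. Since $p\ge b$,
$$\mathbb E[e^\Delta\mid\text{past}]=I-P+e^{(1-\delta)b}\big(1-(1-\delta)p\big)P\preceq I .$$
By the Golden–Thompson inequality $\operatorname{tr}e^{Y+\Delta}\le\operatorname{tr}(e^Ye^\Delta)$, the process $\operatorname{tr}e^{Y_\tau}$ is a nonnegative supermartingale. It starts at $k$.

Let $\tau_0$ be the first time at which $G$ has an eigenvalue below $\delta$, and let $v$ be a corresponding unit eigenvector. Then $v^TQ_{\tau_0}v>1-\delta$ and $v^TK_{\tau_0}v<\delta$. It follows that $\operatorname{tr}e^{Y_{\tau_0}}\ge e^{C\gamma}\ge k^2$, and optional stopping gives $\Pr(\tau_0\le k)\le1/k$.

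The step at time $\tau_0$ has $\|z\|^2<1/C\le\delta/2$. Hence $G_{\tau_0}\succeq(\delta/2)I$ and $\operatorname{tr}G_{\tau_0}^{-1}\le2k/\delta$. By Lemma 6, $\operatorname{tr}G_\tau^{-1}$ is a supermartingale, so
$$\mathbb E\|G_\tau^{-1}\|\le\frac1\delta+\mathbb E\big[\mathbf 1\{\tau_0\le\tau\}\operatorname{tr}G_\tau^{-1}\big]\le\frac1\delta+\frac1k\cdot\frac{2k}\delta=\frac3\delta .\qquad∎$$

**Theorem 4.** *Over all instances with $k\ge2$ attacks and a real-representable matroid,*

*(a) the supremum of $v_{\rm sad}/v^*$ is $(k+1)/2$;*

*(b) the supremum of $v_{\rm seq}/v^*$ lies between $(1-o(1))\ln k$ and $(2+o(1))\ln k$ as $k\to\infty$.*

*Both lower bounds already hold when the targets form disjoint zones and each resource is confined to one zone.*

*Proof.* (a) The $\tau$th quotient in (6) is at most the trace of the leading $\tau\times\tau$ block of $G_{\tau-1}^{-1}$. By Lemma 6, its expectation is at most $\tau$. Since $q_C\to q_0$ as $C\to0$, every tree has expected score at most $k(k+1)/2$ under $q_0$. Now (3) gives $L(q_0)\le\frac{k+1}2v^*$.

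For the lower bound, take $k+1$ zones, each with $k$ targets and $k-1$ resources. Put $\varepsilon_j=\varepsilon^{k+2-j}$. Zone $j$ has a head with $\beta_i=1-\varepsilon_j$ and $k-1$ tails with $\beta_i=\varepsilon_j/(k-1)$. Set $\phi_i=1/\beta_i$. By Lemma 2, $v^*=k$, and every saddle-point strategy has marginals $\beta$ and leaves exactly one target per zone unprotected.

The attacker attacks the heads in order. If the first miss occurs in zone $j$, it attacks the first $k-j$ tails of that zone. For $j\le k$, the probability of not reaching zone $j$ is at most $\sum_{l<j}\varepsilon_l=o(\varepsilon_j)$ as $\varepsilon\to0$. When the zone is reached, its head and each of these tails are hit whenever they are unprotected. Each of these $1+k-j$ targets therefore contributes $1-o(1)$ to the expected payoff, uniformly over saddle-point strategies. The total tends to $k(k+1)/2$.

(b) Take $\delta$ and $C$ as in Lemma 7. By (3) and (6),
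$$L(q_C)\le\Big(C+\frac3\delta\Big)v^*=\Big(\frac2\gamma\ln k+\frac5\delta\Big)v^* .$$
Choosing $\delta=(\ln k)^{-1/2}$ for large $k$ gives $\gamma\to1$ and proves the upper bound.

For the lower bound, take $k$ zones, each with $N\le k$ targets and $N-1$ resources. In every zone, give the $p$th target the cost $pH_N$, where $H_N=\sum_{p=1}^N1/p$. The reciprocal costs sum to $1$ in each zone, so $v^*=k$ by Lemma 2.

The attacker attacks a zone in increasing order of cost until the first hit, and then moves to the next zone. Every completed zone pays exactly $H_N$ per attack spent in it. At most $N-1$ attacks are spent in an unfinished zone, so $v_{\rm seq}\ge(k-N+1)H_N$. Taking $N=\lceil k/\ln k\rceil$ for large $k$ completes the proof. ∎

## 6 Conclusion

We have measured what feedback is worth to the attacker in a zero-sum additive security game with a fixed deployment. With one pool of identical resources, it is worth only a constant factor, provided that the marginals are implemented carefully. When resources are confined to zones, the factor can grow with the number of attacks. Insisting on a saddle-point strategy then raises the worst case from logarithmic to linear.

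Three questions remain open. We do not know whether the term $3/k$ in Theorem 2 can be removed, which leading constant is correct in Theorem 4(b), or whether the logarithmic upper bound holds for all matroids.

## Appendix: Proof of Theorem 2

We first prove an inequality for random lists.

**Lemma 8.** *Consider a random ordered list of at most $k$ distinct elements of a finite set. Let $a_i$ be the probability that $i$ is listed. Let $\ell_i$ be its expected position, where the position of an unlisted element is the length of the list. Then, for every $A>0$,*
$$\sum_i\frac{a_i}{A+\ell_i}\le\ln\Big(1+\frac kA\Big).$$

*Proof.* For $j\ne i$, let $o_{ji}$ be the probability that $j$ is listed and $i$ is not listed before it. Then $\ell_i=a_i+\sum_{j\ne i}o_{ji}$. Also $o_{ji}+o_{ij}\ge\max(a_i,a_j)$, so $a_io_{ji}+a_jo_{ij}\ge a_ia_j$. For every set $S$, it follows that
$$\sum_{i\in S}a_i\ell_i\ge\frac12\Big(\sum_{i\in S}a_i\Big)^2.\tag{7}$$

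Let $a=\sum_ia_i\le k$. Let $\ell(x)$ be the nondecreasing step function on $[0,a]$ that takes the value $\ell_i$ on an interval of length $a_i$, for each $i$. The function $x\mapsto\int_0^x(\ell(y)-y)\,dy$ is nonnegative at the breakpoints by (7). It is concave between them, so it is nonnegative everywhere.

By convexity,
$$\frac1{A+x}\ge\frac1{A+\ell(x)}+\frac{\ell(x)-x}{(A+\ell(x))^2}.$$
The last term has a nonnegative integral over $[0,a]$, because $(A+\ell(x))^{-2}$ is a nonnegative combination of indicators of initial intervals. Integrating proves the lemma. ∎

*Proof of Theorem 2.* By the minimax theorem, it suffices to fix a mixed attacker strategy and find one deployment with $|U|=n$ and expected payoff at most $(\kappa+3/k)v^*$. We use $F,r,w,D$ from Section 4 and may assume $F\ne\emptyset$.

If some target $s$ has $\beta_s<1$ and $c_s>t$, it is unique by Lemma 1, and it lies in $F$. In that case put $\eta=\beta_s$ and $E=F-s$. Otherwise put $\eta=0$ and $E=F$. Since $\sum_{i\in E}\beta_i=r-\eta>r-1$, we have $|E|\ge r$. For $0\le j\le r$, define
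$$Z_j=\sum_{V\subseteq E,\ |V|=j}w(V),\qquad \lambda_j=\frac{Z_{j-1}}{Z_j},\qquad h(\lambda)=\frac1{e^{1/\lambda}-1},$$
where $Z_{-1}=0$ and $h(0)=0$.

**Step 1: choosing the unprotected targets in $E$.** Fix the status of every target outside $E$. When $V\subseteq E$ is the unprotected part of $E$, let $a_i(V)$ be the probability that $i$ is attacked, and put
$$P(V)=\sum_{i\in V}\frac{a_i(V)}{w_i},\qquad g(V)=P(V)+\mathbb E[\text{number of hits}].$$
We claim that for each $0\le j\le r$, some $j$-set $V$ satisfies
$$g(V)\le k+1+k\,h(\lambda_j).\tag{8}$$
This is clear for $j=0$. For $j\ge1$, put $A=kh(\lambda_j)$ and suppose that (8) fails for every $j$-set. Then
$$P(V)>A+1+\mathbb E[\text{number of misses on }V].$$

For a $(j-1)$-set $W$, list the targets of $E\setminus W$ in the order in which they are attacked in the run on $W$. Let $\ell_i(W)$ be as in Lemma 8. The run on $W+i$ agrees with this run until $i$ is attacked, so it has at least $\ell_i(W)-1$ misses in expectation. Thus $P(W+i)>A+\ell_i(W)$. Using (1) and Lemma 8,
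$$Z_j=\sum_{|V|=j}w(V)\sum_{i\in V}\frac{a_i(V)}{w_iP(V)}
=\sum_{|W|=j-1}w(W)\sum_{i\in E\setminus W}\frac{a_i(W)}{P(W+i)}
<Z_{j-1}\ln\Big(1+\frac kA\Big)=Z_j .$$
This contradiction proves (8).

**Step 2: bounding $\lambda_r$ and $\lambda_{r-1}$.** Let $d_j$ be the mean of $D(V)$ under the distribution $w(V)/Z_j$ on the $j$-subsets of $E$. Summing the identity $w(W)\beta_i=w(W+i)(1-\beta_i)$ over $|W|=j-1$ and $i\in E\setminus W$ gives
$$\lambda_j=\frac{d_j}{r-\eta-j+1+d_{j-1}},\qquad 1\le j\le r.$$

For $j\ge1$, this distribution includes $i$ with probability $w_i/(w_i+Z_j'/Z_{j-1}')$, where the $Z'_j$ are the corresponding sums for $E-i$. By Newton's inequalities, this probability is nondecreasing in $j$. The increments from $j-1$ to $j$ sum to $1$ over all $i$, so $d_j\le d_{j-1}+1$. With $R=d_{r-1}+1\ge1$, we obtain
$$\lambda_r\le\frac R{R-\eta},\qquad\lambda_{r-1}\le\frac{R-1}{R-\eta}\le1.\tag{9}$$
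The second bound also holds for $r=1$, since $\lambda_0=0$.

Put $\theta=\min(1,\kappa\eta)$. We claim that
$$(1-\theta)h(\lambda_r)+\theta\,h(\lambda_{r-1})\le\frac1{e-1}.\tag{10}$$
Since $(e^x-1)/x$ is increasing, $h(\lambda)\le\lambda/(e-1)$ for $0\le\lambda\le1$. This proves (10) when $\theta=1$. Otherwise $\eta\le\theta=\kappa\eta<1$, and (9) gives
$$h(\lambda_r)\le\frac1{e(1-\eta/R)-1}=\frac1{e-1}\cdot\frac R{R-\theta},\qquad h(\lambda_{r-1})\le\frac1{e-1}\cdot\frac{R-1}{R-\theta}.$$
Now (10) follows from $(1-\theta)R+\theta(R-1)=R-\theta$.

**Step 3: comparing two deployments.** Protect all targets with $\beta_i=0$, and leave those with $\beta_i=1$ unprotected. Put $\Gamma=\sum_{i:\beta_i=1}(\phi_i-t)^+$. Every $i\in E$ has $\phi_i\le t(1+1/w_i)$. The expected payoff is therefore at most $\Gamma+t\,g(V)$, plus $\phi_s$ if $s$ is unprotected.

In the first deployment, protect $s$ if it exists, and choose an $r$-set $V$ by (8). In the second, which is needed only if $s$ exists, leave $s$ unprotected and choose an $(r-1)$-set by (8). Both deployments have $|U|=n$.

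Average their payoffs with weights $1-\theta$ and $\theta$, and read $c_s=0$ if $s$ does not exist. By (10), one of the deployments has payoff at most
$$\Gamma+\kappa c_s+t\Big(k+1+\frac k{e-1}\Big)\le\kappa(\Gamma+c_s+kt)+t .$$
By (2), $\Gamma+c_s+kt\le v^*+t$. Since $t\le v^*/k$, this payoff is at most $\kappa v^*+(1+\kappa)t\le(\kappa+3/k)v^*$. ∎
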